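# How Much Uncertainty Does Anonymity Need? Sharp Thresholds for Approximating (k, δ)-Anonymity

Claude

*Autonomous unpublished manuscript*

***Abstract*— A database of $n$ trajectories is $(k,\delta)$-anonymous if each trajectory belongs to a set of $k$ that stay within distance $\delta$ of one another. Let OPT be the least distortion by space translation that achieves this. We ask how much the uncertainty must be enlarged before an efficient algorithm can compete with OPT. For every fixed $k\ge2$ the answer is exactly a factor of two. We obtain $(k,2\delta)$-anonymity within a constant factor of OPT, depending on $k$, whereas for every fixed $\alpha<2$ obtaining $(k,\alpha\delta)$-anonymity within a factor $n^{1-\varepsilon}$ is NP-hard.**

**We then let $k$ be part of the input and require disjoint groups, each of which can be published as copies of one curve. In polynomial time we place groups of at least $(1-\gamma)k$ trajectories in tubes of radius $2\delta$, with distortion at most $(48/\gamma)\,\mathrm{OPT}$. This radius is optimal: at any smaller fixed multiple of $\delta$, a factor $n^{1-\varepsilon}$ is NP-hard. With radius $14\delta$ we obtain groups of the full size $k$ within an absolute constant factor of OPT.**

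## I. INTRODUCTION

Recorded positions are never exact, and a publisher of movement data can turn this to advantage. If an analyst already accepts an error of $\delta$, trajectories need not be made equal before release: it may be enough to bring them close. Abul, Bonchi and Nanni [1] formalized this idea as $(k,\delta)$-anonymity. They showed that achieving it with minimum distortion is NP-hard, and proposed the heuristic NWA.

Their work leaves two basic questions. The first is whether an efficient algorithm can collect the savings that uncertainty makes possible. The second is whether those savings are compatible with anonymity in the classical sense. For $\delta>0$ the members of an anonymity set remain distinct, and they need not be hidden among one another [3].

To see the difficulty, take three vehicles driving in parallel, with a gap of $\delta$ between neighbors. The middle one is a free companion for both of the others, yet bringing the outer two together has a cost proportional to the length of the trip. The cost of co-localization thus violates the triangle inequality by an unbounded factor. Moreover, anonymity sets may overlap, so an optimal solution can move a few trajectories onto a route that nobody took and use them as companions for thousands of others.

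In this paper we answer both questions positively, provided the uncertainty is enlarged by a constant factor, and we show that an enlargement is unavoidable. In the two settings described next, we determine the best factor exactly.

## II. RELATED WORK AND OUR CONTRIBUTION

NWA was followed by a time-tolerant version [2], by methods based on microaggregation [4], and by many other heuristics, surveyed in [5]. We know of no published constant-factor guarantee for the distortion problem of [1] with $\delta>0$.

Guarantees are known when costs form a metric. Aggarwal et al. [6] give a 2-approximation for the largest radius of a clustering with at least $k$ points per cluster. For the sum of distances, which covers the case $\delta=0$, constant factors follow from lower-bounded facility location [7], [8]. Arutyunova and Schmidt [9] point out that those proofs use the triangle inequality an uncontrolled number of times. They treat costs that violate it by a bounded factor, at the price of smaller clusters. Costs that ignore distances below a threshold occur in ordered and hybrid clustering [10], [11], where clusters have no minimum size. None of these models has overlapping sets in which a translated object is paid for only once.

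Table I summarizes our results. Every ratio is taken against the same benchmark, the optimum of the problem of [1] with parameters $k$ and $\delta$.

**TABLE I.** Distortion relative to the optimal $(k,\delta)$-anonymization.

| Output | $k$ | Ratio | Theorem |
|---|---|---|---|
| $(k,\alpha\delta)$-anonymous, $\alpha<2$ | fixed | $n^{1-\varepsilon}$ is NP-hard | 1(a) |
| $(k,2\delta)$-anonymous | fixed | constant, $O(k^7)$ | 4 |
| Disjoint groups of size $\ge\sqrt k$, radius $\alpha\delta$, $\alpha<2$ | input | $n^{1-\varepsilon}$ is NP-hard | 1(b) |
| Disjoint groups of size $\ge(1-\gamma)k$, radius $2\delta$ | input | $48/\gamma$ | 2 |
| Disjoint groups of size $\ge k$, radius $2\delta$ | input | $48k$ | 2 |
| Disjoint groups of size $\ge k$, radius $14\delta$ | input | absolute constant | 3 |

The main new tool is a way to choose group leaders without knowing which trajectories the optimum moves. Each trajectory holds an estimate of its own optimal distortion, and raises it whenever it leads an expensive group. Because the estimates cannot grow much in total, some round must be cheap.

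Several ingredients are borrowed. Greedy selection of separated leaders goes back to [12], and our charging argument is in the spirit of the local-ratio method [13]. Section VI starts from the aggregation step of [7] and shifts objects along paths, as in [14]. Section IV encodes graph edges by coordinates, as in [15].

## III. PROBLEM DEFINITION

Let $\mathcal D$ consist of $n$ trajectories sampled at the same timestamps $T$, and let $2\le k\le n$. Different objects may have equal trajectories. We write $x[t]\in\mathbb R^2$ for the position of $x$ at time $t$. Motion between samples is linear, so a bound on the distance of two trajectories at the samples holds at all times. Arithmetic and square roots are counted at unit cost.

*Definition 1 (Anonymity set [1]):* A $(k,\delta)$-anonymity set is a set of at least $k$ trajectories, any two of which are within distance $\delta$ at every timestamp. A database is $(k,\delta)$-anonymous if each of its trajectories lies in such a set. □

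*Problem 1 (Minimum distortion [1]):* Replace each $x\in\mathcal D$ by a trajectory $x^*$ so that the result is $(k,\delta)$-anonymous and $\sum_x\sum_t\|x[t]-x^*[t]\|$ is minimum. We denote this minimum by OPT. □

*Definition 2 (Excess distance):* For $j\ge0$,
$$d_j(x,y)=\sum_{t\in T}\max\{0,\ \|x[t]-y[t]\|-j\delta\}.\qquad\square$$

Thus $d_0$ is the translation distortion, and $d_1(x,y)=0$ means that $x$ and $y$ are co-localized.

*Proposition 1:* The following properties hold.

- (P1) $d_j$ is symmetric and nonincreasing in $j$, and $d_j(x,x)=0$.
- (P2) $d_{i+j}(x,z)\le d_i(x,y)+d_j(y,z)$.
- (P3) Given $x,y$, one can compute $x'$ with $d_j(x',y)=0$ and $d_0(x,x')\le d_j(x,y)$.

PROOF. (P1) is immediate, and (P2) follows from the triangle inequality at each timestamp. For (P3), move $x[t]$ toward $y[t]$ until their distance is at most $j\delta$. □

We call the operation in (P3) *moving $x$ into the $j\delta$-tube of $y$*.

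*Definition 3 (Grouping):* An $(h,\alpha)$-grouping is a partition of $\mathcal D$ into groups of size at least $h$, each with a center trajectory. Its cost is $\sum_x d_\alpha(x,o(x))$, where $o(x)$ is the center of the group of $x$. □

The cost is the distortion of moving every trajectory into the $\alpha\delta$-tube of its center. This yields an $(h,2\alpha\delta)$-anonymous database with disjoint anonymity sets. Alternatively, one may publish each center once for every member of its group. That release is $h$-anonymous in the classical sense, since every record has $h-1$ identical copies. Each published curve is then a possible motion curve, at uncertainty $\alpha\delta$, of the translated trajectory it stands for.

For the analysis we fix an optimal solution of Problem 1. Put $c_x=d_0(x,x^*)$ and $c(A)=\sum_{x\in A}c_x$, so that $c(\mathcal D)=\mathrm{OPT}$. For each $x$, fix a set $S_x\subseteq\mathcal D$ of exactly $k$ trajectories, including $x$, whose translations form an anonymity set. The algorithms know neither $c_x$ nor $S_x$.

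*Lemma 1:* (i) If $y,z\in S_x$, then $d_1(y,z)\le c_y+c_z$. (ii) If $S_x\cap S_y\ne\emptyset$, then $d_2(x^*,y^*)=0$ and $d_2(x,y)\le c_x+c_y$.

PROOF. In (i) we have $d_1(y^*,z^*)=0$. In (ii), both $x^*$ and $y^*$ are co-localized with the translation of a common member. Apply (P2). □

## IV. THE LIMITS OF SPACE TRANSLATION

We first show how much enlargement is necessary.

*Theorem 1:* Fix $\varepsilon\in(0,1)$. Unless P = NP, neither of the following can always be achieved in polynomial time with distortion at most $n^{1-\varepsilon}\,\mathrm{OPT}$, even for objects moving on a line:

- (a) $(2,\alpha\delta)$-anonymity, for any fixed $k\ge2$ and $\alpha<2$;
- (b) a partition into $(\lceil\sqrt k\rceil,\alpha\delta)$-anonymity sets, for any fixed $\alpha<4$, with $k$ part of the input.

In particular, (b) rules out groupings with any fixed radius factor below 2.

We use the following result of Feige and Kilian [16], derandomized by Zuckerman [17, proof of Theorem 1.2]. For every $\eta>0$, it is NP-hard to distinguish $v$-vertex graphs colorable with at most $v^\eta$ colors from those with no independent set larger than $v^\eta$.

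*Lemma 2:* For every $\eta>0$, given a family $U$ of $\nu$ vectors in $\{-2,0,2\}^m$ with $m\le\nu^\eta$, it is NP-hard to distinguish two cases:

- YES: there are at most $\nu^\eta$ vectors in $\{-1,1\}^m$, called *routes*, such that each $u\in U$ is within 1 of some route in all coordinates.
- NO: every subfamily of more than $\nu^\eta$ vectors contains two that differ by 4 in some coordinate.

PROOF. Let $p=\lceil3/\eta\rceil$, take a graph on $v\ge p$ vertices, and orient its edges. Create a vector for each $p$-tuple $(u_1,\dots,u_p)$ of vertices, and a coordinate for each pair of an index $i\le p$ and an edge $ab$. The entry is $2$ if $u_i=a$, $-2$ if $u_i=b$, and $0$ otherwise. Then $\nu=v^p$ and $m\le pv^2\le\nu^\eta$.

Given a coloring with at most $v^\eta$ colors, create a route for each tuple $(C_1,\dots,C_p)$ of color classes. Its entry at $(i,ab)$ is $1$ if $a\in C_i$, and $-1$ otherwise. Since no class contains an edge, this route is within 1 of every vector indexed by $C_1\times\dots\times C_p$.

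Conversely, a subfamily with no difference of 4 projects to an independent set at each index. If independent sets have size at most $v^\eta$, the subfamily has size at most $\nu^\eta$. □

PROOF OF THEOREM 1. Set $\eta=\varepsilon/7$ and $\delta=1$, and assume $\nu$ is large. For (b), set $k=\lceil\nu^{4\eta}\rceil$. Read the vectors of $U$ as trajectories, and add $k\lfloor\nu^\eta\rfloor$ *helpers* that stay at 0. Then $n\le2\nu$.

For (a) only, also add $\nu$ timestamps for each pair of members of $U$. At these timestamps one of the pair is at $1$, the other is at $-1$, and all remaining objects are at $0$.

In the YES case, move $k$ helpers onto each route at the first $m$ timestamps. Each $u\in U$ forms an anonymity set with the helpers on its route. Unused helpers coincide, and their number is a multiple of $k$. Hence $\mathrm{OPT}\le k\nu^{2\eta}\le2\nu^{6\eta}$, and $n^{1-\varepsilon}\,\mathrm{OPT}=O(\nu^{1-\eta})$. It suffices to show that in the NO case every admissible output has distortion $\Omega(\nu)$.

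(a) Bringing two members of $U$ within $\alpha$ of each other costs at least $(2-\alpha)\nu$. If no two are brought that close, each must end up within $\alpha$ of a helper. Call $u$ *still* if its distortion is less than $2-\alpha$. Two still trajectories with the same helper originally differ by less than 4 everywhere. So at most $k\nu^{2\eta}\le\nu/2$ members of $U$ are still, and the distortion is at least $(2-\alpha)\nu/2$.

(b) Now call $u$ still if its distortion is less than $(4-\alpha)/2$. Each anonymity set contains at most $\nu^\eta$ still members of $U$, and there are at most $n/\sqrt k\le2\nu^{1-2\eta}$ sets. Again at most $\nu/2$ members are still, and the distortion is at least $(4-\alpha)\nu/4$. □

## V. THE GROUPING ALGORITHM

We now match Theorem 1(b).

*Theorem 2:* For every integer $1\le h\le k$, an $(h,2)$-grouping of cost at most
$$\frac{48k}{k-h+1}\,\mathrm{OPT}$$
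can be computed in time $O(n^2(|T|+k+\log n))$.

For $0<\gamma<1$, taking $h=\lceil(1-\gamma)k\rceil$ gives the ratio $48/\gamma$. Taking $h=k$ gives $48k$. The algorithm has three phases:

- *Leader selection* builds disjoint cores of $h$ trajectories, such that every trajectory has a core it can join.
- *Packing* forms further groups among trajectories for which joining would be wasteful.
- *Space translation* moves each trajectory into the tube of its group.

Write $g=k-h+1$. Let $a_x$ be the $h$-th smallest value of $d_1(x,z)$ over $z\in\mathcal D$, including $z=x$. For the analysis, let $q_x$ be the $h$-th smallest value of $c_z$ over $z\in S_x$. At least $g$ members of $S_x$ have $c_z\ge q_x$. This and Lemma 1(i) give
$$g\,q_x\le c(S_x),\qquad a_x\le c_x+q_x.\tag{1}$$

The sum of the $a_x$ can be far larger than OPT, because one expensive companion may lie in many sets $S_x$.

### A. Leader Selection

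Each trajectory has a *budget* $b_x$, which serves as its estimate of $c_x$.

```
Algorithm 1  Leaders
Input: D, k, h, δ
Output: leaders s, with cores K_s and centers o_s
 1: b_x ← a_x for all x
 2: for round = 1, ..., g do
 3:    L ← ∅
 4:    for all x, in nondecreasing order of b_x, do
 5:       if d_2(x,s) > 6 b_x for all s in L then add x to L
 6:    for all s in L do
 7:       B_s ← { z : d_1(s,z) ≤ 3 b_s }
 8:       choose y_s in B_s and K_s ⊆ B_s with |K_s| = h,
             minimizing r_s = max { d_1(y_s,z) : z in K_s }
 9:       o_s ← s moved into the δ-tube of y_s
10:    b_s ← b_s + r_s for all s in L
11: return the round with the smallest sum of the r_s
```

Line 8 is feasible because $b_s\ge a_s$, and the choice $y_s=s$ shows that $r_s\le a_s\le b_s$. Two leaders of the same round satisfy
$$d_2(s,s')>6\max\{b_s,b_{s'}\}.\tag{2}$$
By (P2) their sets $B_s$ are disjoint, and therefore so are their cores.

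*Lemma 3:* The sum of $r_s$ over all rounds and all leaders is at most $3\,\mathrm{OPT}$.

PROOF. Call a leader *good* in a round if $c_s\le2b_s$ at the start of that round, and *bad* otherwise.

A good leader has $r_s\le2q_s$. Indeed, if $q_s>b_s$, this follows from $r_s\le b_s$. If $q_s\le b_s$, consider the $h$ members of $S_s$ with smallest $c_z$. By Lemma 1(i) they lie in $B_s$, and their pairwise $d_1$-values are at most $2q_s$. They are thus a feasible choice in line 8, with any one of them as $y_s$.

By (2) and Lemma 1(ii), the good leaders of one round have disjoint sets $S_s$. By (1) they contribute at most $2\,\mathrm{OPT}/g$. Over the $g$ rounds, good leaders contribute at most $2\,\mathrm{OPT}$.

When $s$ is bad, its new budget is $b_s+r_s\le2b_s<c_s$. Budgets are nonnegative and never decrease, so all the increments that $s$ receives while bad sum to at most $c_s$. Bad leaders therefore contribute at most OPT. □

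From now on, $L$ and $b_x$ refer to the returned round, with budgets taken at its start. Lemma 3 gives
$$\sum_{s\in L}r_s\le\frac{3\,\mathrm{OPT}}g,\qquad\sum_x(b_x-a_x)\le3\,\mathrm{OPT}.\tag{3}$$

### B. Packing

Initially, every trajectory outside the cores is *active*. A clock $\theta$ rises from 0, and two rules are applied whenever possible:

1. An active $x$ becomes inactive when $\theta$ reaches $a_x$.
2. If an active $x$ has $h-1$ other active trajectories $z$ with $d_2(x,z)\le\theta$, these $h$ trajectories form a *pack* with center $x$ and become inactive.

Let $\theta_x\le a_x$ be the time at which $x$ becomes inactive.

*Lemma 4:* $\sum_x\theta_x\le(2k/g)\,\mathrm{OPT}$, where the sum is over the trajectories outside the cores.

PROOF. Put $U_\theta=\{x:\theta_x>\theta\}$ and $W_\theta=\{z:c_z>\theta/2\}$. If $x\in U_\theta\setminus W_\theta$, then $a_x>\theta$, and (1) gives $q_x>\theta/2$. So $S_x$ contains at least $g$ members of $W_\theta$.

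Now fix $z$. By Lemma 1(ii), the trajectories $x\in U_\theta\setminus W_\theta$ with $z\in S_x$ have pairwise $d_2$-values at most $\theta$. There are at most $h-1$ of them, since otherwise rule 2 would have applied. Double counting gives
$$|U_\theta|\le\Big(1+\frac{h-1}g\Big)|W_\theta|=\frac kg\,|W_\theta|.$$
Integrate over $\theta\ge0$, using $\int|W_\theta|\,d\theta=2\,\mathrm{OPT}$. □

### C. Space Translation

The groups are the packs and the cores, the core $K_s$ having center $o_s$. By line 5, every remaining $x$ has a leader $s$, possibly itself, with $b_s\le b_x$ and $d_2(x,s)\le6b_x$. We add $x$ to the group of $K_s$.

PROOF OF THEOREM 2. All groups have at least $h$ members. A core member $z\in K_s$ costs
$$d_2(z,o_s)\le d_1(z,y_s)+d_1(y_s,o_s)\le r_s.$$
A packed trajectory $x$ costs at most $\theta_x$. Any other $x$ has $\theta_x=a_x$ and costs
$$d_2(x,o_s)\le d_2(x,s)+d_0(s,o_s)\le6b_x+3b_s\le9\theta_x+9(b_x-a_x).$$
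By (3) and Lemma 4, the total is at most $(3h/g+18k/g+27)\,\mathrm{OPT}\le(48k/g)\,\mathrm{OPT}$.

All pairwise values are computed in time $O(n^2|T|)$. With linear-time selection, a round takes time $O(n^2)$, since the sets $B_s$ are disjoint. Centers are needed only for the returned round. Packing scans the sorted pairwise values while maintaining neighbor counts, in time $O(n^2\log n)$. □

## VI. RESTORING THE FULL GROUP SIZE

A larger constant radius removes the trade-off between group size and ratio.

*Theorem 3:* There is an absolute constant $C$ such that a $(k,14)$-grouping of cost at most $C\cdot\mathrm{OPT}$ can be computed in polynomial time, with $k$ part of the input.

Apply Theorem 2 with $h=\lceil7k/8\rceil$, obtaining a grouping of cost $Z_0\le384\,\mathrm{OPT}$. If there is only one group, we are done. Otherwise regard group $i$ as a *site* with center $o_i$, holding $n_i\ge7k/8$ objects. Join every two sites by an edge of weight $w(i,j)=d_6(o_i,o_j)$.

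A *plan* sends each object along a walk from its site, possibly an empty walk, so that every site ends with either no objects or at least $k$. Its weight is the total weight of the walks.

### A. Finding a Plan

*Lemma 5:* Some plan has weight at most $4(\mathrm{OPT}+Z_0)$.

PROOF. For an object $x$ of site $i$, put $f_x=c_x+d_2(x,o_i)$. Then $d_2(x^*,o_i)\le f_x$ and $\sum_xf_x=\mathrm{OPT}+Z_0$. Let $x_i$ minimize $f_x$ in site $i$, and let $m_i$ be this minimum. Scan the sites by nondecreasing $m_i$, and keep $i$ if $S_{x_i}$ is disjoint from the sets of the sites already kept.

For each kept $i$, send all of $S_{x_i}$ directly to $i$. Since $d_1(y^*,x_i^*)=0$, properties (P1) and (P2) show that a member $y$ pays at most $f_y+m_i$.

Every other object $y$ stays if its site $j$ is kept. Otherwise it goes to an earlier kept site $i$ with $S_{x_i}\cap S_{x_j}\ne\emptyset$. Here $d_2(x_j^*,x_i^*)=0$, so $y$ pays $w(j,i)\le m_j+m_i\le2f_y$.

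The total is at most $2\sum_xf_x+k\sum_im_i\le(2+8/7)\sum_xf_x$. □

We use the following result of Ahmadian and Swamy [8]. Given clients and facilities in a metric space, with opening costs and a common lower bound $k$, a polynomial-time algorithm assigns all clients so that each used facility serves at least $k$, at total cost within a factor 82.6 of the minimum.

Apply it with the objects as clients, the sites as free facilities, and shortest-path distances under $w$. We obtain a plan of weight $Z=O(\mathrm{OPT})$. Its walks may be long, however, and each edge of a walk adds $6\delta$ to the radius.

### B. Shortening the Walks

*Lemma 6:* A plan of weight $Z$ can be converted in polynomial time into a plan of weight at most $18Z$ whose walks have at most two edges.

PROOF. Cut the walks into single directed edges, called *units*. A site is *heavy* if more than $k/8$ units leave it, and *light* otherwise. Let $\ell_i=\min_{j\ne i}w(i,j)$. Then
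$$\sum_{i\text{ heavy}}k\ell_i\le8Z.\tag{4}$$

A site emptied by the plan is heavy. So a light site $j$, with $\mathrm{in}_j$ entering and $\mathrm{out}_j$ leaving units, has $n_j+\mathrm{in}_j-\mathrm{out}_j\ge k$. Retain only $\max\{0,k-n_j+\mathrm{out}_j\}$ of its entering units. This number is at most $\beta=\lfloor k/4\rfloor$. Discard all units entering heavy sites. If $\beta=0$, no units remain and we skip the next two steps.

*Choosing donors.* Split the retained units leaving each heavy site into *batches* of exactly $\beta$ and a remainder of fewer than $\beta$. We assign to each batch a distinct light site, its *donor*, which is the head of one of its units.

To do so, let each batched unit contribute $1/\beta$ to the pair formed by its batch and its head. Every batch receives total 1, and every head at most 1. This is a fractional matching of weight at most $Z/\beta$. By the integrality of bipartite matching, we can find an assignment of weight at most $Z/\beta$. Since $\beta\ge k/8$,
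$$\sum_{j\text{ donor}}k\ell_j\le8Z.\tag{5}$$

*Delivering objects.* Discard the units that enter donors. Realize each remaining unit $(i,j')$ by moving one object that has not yet moved. If the unit is not in a batch, move an object of $i$ to $j'$. If it is in a batch with donor $j$, move an object of $j$ along $j,i,j'$. The total weight is at most $Z+\beta(Z/\beta)=2Z$.

No site gives away more than $k/8+\beta\le3k/8$ objects, so each retains at least $k/2$. Light sites other than donors now hold at least $k$ objects. Heavy sites and donors have received none.

*Merging.* Call a site *short* if it now holds fewer than $k$ objects. Every short site is heavy or a donor. Take a lightest edge at each short site, and keep an inclusion-minimal subset of these edges that covers all short sites.

By minimality, each kept edge has a short endpoint lying on no other kept edge. Move all objects of one such endpoint across the edge. The receiving site is not itself moved, since that would require it to lie only on another edge. A short site that is not moved receives at least $k/2$ objects, and so reaches $k$.

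The objects moved in this step had not moved before. By (4) and (5), the step has weight at most $16Z$. □

PROOF OF THEOREM 3. Group the objects by their final site in the plan of Lemma 6. If $x$ travels from $i$ to $j$, then by (P1) and (P2), $d_{14}(x,o_j)$ is at most $d_2(x,o_i)$ plus the weight of its walk. The total cost is at most $Z_0+18Z=O(\mathrm{OPT})$. □

## VII. OVERLAPPING ANONYMITY SETS

We return to Problem 1 as originally posed, where anonymity sets may overlap, and match Theorem 1(a).

*Theorem 4:* A $(k,2\delta)$-anonymous translation with distortion $O(k^7)\,\mathrm{OPT}$ can be computed in time $n^{O(k^2)}|T|$.

For a set $A$ of trajectories, let $\mathrm{diam}_t(A)$ be the diameter of its positions at time $t$, and put
$$\kappa_j(A)=\sum_t\max\{0,\ \mathrm{diam}_t(A)-j\delta\}.$$
The argument of Lemma 1, applied at each timestamp, gives $\kappa_1(S_x)\le c(S_x)$. It also gives $\kappa_2(A)\le c(A)$ whenever the sets $S_x$, $x\in A$, have a common member.

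Overlapping sets must be translated consistently. This is cheap when they form a star.

*Lemma 7:* Let each of $A_1,\dots,A_p$ meet $A_0$, where $p\ge0$, and let $E=\kappa_2(A_0)+\sum_{i\ge1}\kappa_1(A_i)$. Their union can be translated, with distortion at most $4E$ per trajectory, so that at all times $A_0$ has diameter at most $2\delta$ and each other $A_i$ has diameter at most $\delta$.

PROOF. Let $e$ be the contribution of time $t$ to $E$. If $e>0$, scale all positions at time $t$ about one of them by the factor $\delta/(\delta+e)$. This enforces the diameter bounds. The union had diameter at most $4\delta+e$, so each point moves by at most $(4\delta+e)e/(\delta+e)\le4e$. □

PROOF OF THEOREM 4. Let $K=k^2+k$. For each $x$, find by enumeration a $k$-set $A_x\ni x$ minimizing $\kappa_1$. In this proof we put $a_x=\kappa_1(A_x)$, so that $a_x\le c(S_x)$.

*Packs.* Run a clock $\theta$ with all trajectories initially active. An active $x$ becomes inactive when $\theta$ reaches $a_x$. Whenever a set $P$ of $K$ active trajectories has $\kappa_2(P)\le\theta$, it becomes a pack and its members become inactive. Let $\theta_x$ be the exit time of $x$, and let $\Theta=\sum_x\theta_x$.

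Put $W_\theta=\{z:c_z>\theta/K\}$. If $\theta_x>\theta$, then $c(S_x)>\theta$, so $S_x$ meets $W_\theta$. A fixed $z$ lies in $S_x$ for fewer than $K$ trajectories $x\notin W_\theta$ with $\theta_x>\theta$, because any $K$ of them would have $\kappa_2\le\theta$. Hence at most $K|W_\theta|$ trajectories have $\theta_x>\theta$. Integration gives
$$\Theta\le K^2\,\mathrm{OPT}.$$

*Cores.* Scan the unpacked trajectories $x$ in any order, and declare $A_x$ a core if it is disjoint from the earlier cores. Cores may contain packed trajectories. Charging each pack to one of its members, and each core to the unpacked $x$ that created it, we get
$$\sum_{\text{packs }P}\kappa_2(P)+\sum_{\text{cores }A}\kappa_1(A)\le\Theta.\tag{6}$$

Call a pack *depleted* if fewer than $k$ of its members lie outside the cores. Any $j$ depleted packs contain at least $jk^2$ core members, and so meet at least $jk$ cores. By Hall's theorem, we can assign to each depleted pack $k$ cores that meet it, with no core assigned twice.

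*Translation.* Apply Lemma 7 to each of the following blocks.

- For a pack that is not depleted, $A_0$ consists of its members outside the cores, and $p=0$.
- For a depleted pack, $A_1,\dots,A_k$ are its assigned cores. The set $A_0$ consists of the pack's members outside the cores, together with one of its members from each assigned core.
- For an unassigned core, $A_1$ is the core and $A_0$ is one of its members.

The blocks are disjoint and have at most $K$ members each. By (6), their total distortion is at most $4K\Theta$. Every core is now a $(k,\delta)$-anonymity set, and every packed trajectory outside the cores lies in a $(k,2\delta)$-anonymity set.

It remains to place the unpacked trajectories $x$ outside the cores. For each, choose an *anchor* $z\in A_x$ that lies in a core. One exists by the scan, and $d_1(x,z)\le a_x=\theta_x$.

If at least $k$ trajectories have anchor $z$, move them into the $\delta$-tube of the original $z$. They form a $(k,2\delta)$-anonymity set. Otherwise move them into the $\delta$-tube of the translated $z$. Each then forms a $(k,2\delta)$-anonymity set with the core of $z$, and pays at most $\theta_x$ plus the distortion of $z$.

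This last step costs at most $\Theta+4(k-1)K\Theta$. The total is at most $(4kK+1)K^2\,\mathrm{OPT}=O(k^7)\,\mathrm{OPT}$. The running time is dominated by the enumeration of $K$-sets. □

## VIII. TRASH AND TIME TOLERANCE

### A. Suppressing Outliers

NWA may discard trajectories, and [1] charges a penalty for doing so. Theorem 2 holds with the same ratio when both the optimum and the algorithm may suppress $x$ at a given price $\omega_x\ge0$.

Replace $a_x$ by $\min\{a_x,\omega_x\}$, and let only trajectories with $2b_x<\omega_x$ take part in lines 4–5. A trajectory excluded in the returned round is suppressed, at price $\omega_x\le2b_x$, unless it enters a core or a pack.

In the analysis, put $c_x=\omega_x$ when the optimum suppresses $x$. A leader has $b_s<\omega_s$, so its value $a_s$ is unchanged. The proofs use $S_x$ only for good leaders and for $x\in U_\theta\setminus W_\theta$. In both cases $c_x<\omega_x$, so the optimum does not suppress $x$ and $S_x$ exists.

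### B. Time-Tolerant Distances

The conclusions of [1] propose the edit distance EDR [18] for trajectories with different time spans. Define $d_j(x,y)$ as the least number of insertions, deletions and substitutions of points that turn $x$ into a sequence of the same length as $y$ and pointwise within $j\delta$ of it.

Properties (P1) and (P3) are immediate. For (P2), merge optimal alignments of $x,y$ and of $y,z$ along $y$. A column that is free in both, at tolerances $i\delta$ and $j\delta$, is free for $x,z$ at tolerance $(i+j)\delta$.

The proofs of Theorems 2 and 3 use no other geometry. Their guarantees therefore hold, in polynomial time, when distortion is the number of edits and co-localization means $d_1=0$.

## IX. CONCLUSIONS

We have shown that a constant enlargement of the uncertainty takes minimum-distortion anonymization from inapproximable to approximable within a constant. For fixed $k$, the transition in the original problem occurs exactly at $2\delta$. For $k$ in the input and disjoint groups of size $(1-\gamma)k$, it occurs exactly at tube radius $2\delta$. These groups can be published with classical anonymity, while their distortion beyond the tube is bounded in terms of the optimum for the weaker $(k,\delta)$ notion.

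Two thresholds remain undetermined when $k$ is part of the input. For groups of the full size $k$, the least radius allowing an absolute constant ratio lies between $2\delta$ and $14\delta$. For overlapping sets of size $(1-\gamma)k$, the least tolerance allowing a constant ratio lies between $2\delta$ and $4\delta$. Our ratios have not been optimized, and the one in Theorem 3 is very large. Finally, our guarantees concern anonymity of whole trajectories. They do not address the quasi-identifier and diversity problems raised in [1].
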